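# A logarithmic threshold for multi-criteria approximation of budgeted spanning trees and linear matroid bases

Claude

*Autonomous unpublished manuscript*

**Abstract** In the $k$-budgeted spanning tree problem each of the $n$ edges of a graph has a nonnegative cost and $k$ nonnegative weights. The task is to find a cheapest spanning tree whose total weights respect $k$ given budgets. Multi-criteria approximation schemes are known to exist for constant $k$, and not to exist for unrestricted $k$ unless $P=NP$. We locate the boundary between these cases. A deterministic algorithm approximates the cost and all budgets within $1+\varepsilon$ in time $2^{O(k/\varepsilon^3)}$ times a polynomial, which gives a polynomial time scheme for $k=O(\log n)$. Under the Exponential Time Hypothesis (ETH), no constant budget violation is attainable in polynomial time for any computable faster growth of $k$. Beyond the threshold, for $k\le g\log n$, we attain violation $O(\log g)$ in polynomial time. Under ETH this dependence on $g$ is optimal up to a factor $O(\log\log g)$. Both algorithms work for the bases of any matroid given by a linear representation. For matroids given by an independence oracle, a scheme for $k=O(\log n)$ is impossible.

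**Keywords** multi-criteria approximation algorithms · multi-budgeted spanning tree · linear matroids · representative families

## 1 Introduction

The $k$-BUDGETED SPANNING TREE problem adds $k$ knapsack constraints to the minimum spanning tree problem. It is a special case of the $k$-BUDGETED MATROID BASIS problem. There, the input is a matroid $M$ on a ground set $U$ of $n\ge 2$ elements, costs $c:U\to\mathbb Q_{\ge0}$, weights $w:U\to\mathbb Q^k_{\ge0}$ and budgets $b\in\mathbb Q^k_{>0}$. Writing $c(B)$ and $w(B)$ for sums over $B$, the problem is

$$\min c(B)\quad\text{subject to } B \text{ is a basis of } M \text{ and } w_i(B)\le b_i \text{ for } 1\le i\le k. \tag{1}$$

We call $M$ *represented* if it is given by a matrix over $\mathbb Q$ or over a fixed finite field. Spanning trees are the bases of a matroid represented over the two-element field. Graphs may have parallel edges.

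A basis $B$ is an $(\alpha_0;\alpha,\dots,\alpha)$-*approximate solution* if $c(B)$ is at most $\alpha_0$ times the optimum of (1) and $w(B)\le\alpha b$. We call $\alpha$ the *violation*. An algorithm must meet its guarantee whenever (1) is feasible. A *multi-criteria PTAS* finds a $(1+\varepsilon;1+\varepsilon,\dots,1+\varepsilon)$-approximate solution in polynomial time for each fixed $\varepsilon>0$. Throughout, "poly" denotes a polynomial in the input length whose degree is an absolute constant, and $\log$ has base 2.

Horváth and Kis [15] pointed out that the known schemes for such problems need $k$ to be constant. They showed that no multi-criteria PTAS exists when $k$ is part of the input, unless $P=NP$. Their hard instances have polynomially many budgets. This leaves two questions: how many budgets can a scheme handle, and how fast does approximability deteriorate after that point?

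**Related work** For $k=1$, Ravi and Goemans [22] gave a scheme for spanning trees, and Hassin and Levin [14] gave an efficient one. For constant $k$, the method of Papadimitriou and Yannakakis [21] gives a multi-criteria scheme for spanning trees with running time $(n/\varepsilon)^{O(k)}\,\mathrm{poly}$. Grandoni et al. [11] obtain $(1;1+\varepsilon,\dots,1+\varepsilon)$-approximate solutions for all matroids, again with $k$ in the exponent of $n$. Eisenbrand et al. [9] give fixed-parameter algorithms for bases with exactly prescribed weights, when both $k$ and the largest integer weight are parameters. For paths with a fixed number of resources, Ashvinkumar [1] recently gave a near-linear time scheme.

For unrestricted $k$, dependent rounding gives violation $O(\log k/\log\log k)$, see Chekuri et al. [6]. Kasperski and Zieliński [16] rule out violation $\log^{1-\delta}$ of the input size, unless $NP$ has quasi-polynomial algorithms. For $k=\log n$, the best polynomial time guarantee that these results provide for (1) is violation $O(\log\log n/\log\log\log n)$.

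**Our results** We show that approximability is governed by the ratio $k/\log n$. The lower bounds assume ETH, which states that 3-SAT requires time exponential in the number of variables.

**Theorem 1** *Assume ETH. The following statements hold for the $k$-BUDGETED SPANNING TREE problem, even if all costs are zero.*

*a) For every computable, nondecreasing and unbounded function $\varphi$, no polynomial time algorithm has constant violation on the instances with $k\le\varphi(n)\log n$.*

*b) There is a $\delta>0$ such that no polynomial time algorithm has, for all sufficiently large $g$, violation at most $\delta\log g/\log\log g$ on the instances with $k\le g\log n$.*

**Theorem 2** *For represented matroids and $0<\varepsilon\le1$, a $(1+\varepsilon;1+\varepsilon,\dots,1+\varepsilon)$-approximate solution of (1) can be found deterministically in time $2^{O(k/\varepsilon^3)}\,\mathrm{poly}$. In particular, there is a multi-criteria PTAS for $k=O(\log n)$.*

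**Theorem 3** *For represented matroids and every integer $g\ge2$, a $(1+1/g;\alpha,\dots,\alpha)$-approximate solution of (1) with $\alpha=O(\log g)$ can be found deterministically in time $2^{O(k/g)}g^{O(1)}\,\mathrm{poly}$. In particular, violation $O(\log(2+k/\log n))$ is attainable in polynomial time for every $k$.*

Thus, under ETH, spanning trees admit a multi-criteria PTAS up to $k=O(\log n)$ and no constant violation beyond it. The representation is necessary in Theorem 2: with an independence oracle, $2^{\Omega(k\log k)}$ queries are needed (Theorem 4).

The proof of Theorem 2 has two parts. A telescoping argument reduces a matroid of arbitrary rank to a selection problem in dimension $O(k/\varepsilon^3)$. A dynamic program then solves that problem with single-exponentially many states, by making its rounding errors cancel.

We use several known ideas: representative families [19, 10], iterated relaxation [4, 17], pipage rounding [5, 13], the hyperbolic cosine potential for vector balancing [23], the freezing of endangered constraints [3], and the exponential potential of online load balancing [2]. Our reduction starts from label cover, as in [16], and uses a hashing gadget of logarithmic size, in the spirit of [18].

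## 2 Proof of Theorem 1

A *projection game* is a bipartite multigraph with a set of labels for each vertex. Each edge carries a map from the labels of its left end to those of its right end. The *value* of the game is the largest fraction of edges whose maps are respected by one labeling. We need three published results.

(F1) Under ETH there is an $\epsilon_0>0$ with the following property. Consider systems of $q^{O(1)}$ binary constraints on $q$ variables with domains of size $N$. For no computable $f$ can an algorithm with running time $f(q)N^{O(\sqrt q)}$ distinguish satisfiable systems from those in which every assignment violates at least an $\epsilon_0$ fraction of the constraints. Guruswami et al. [12] prove this even with exponent $q^{1-o(1)}$.

(F2) If a projection game has value at most $1-\epsilon$, then its $t$-fold parallel repetition has value at most $(1-\epsilon^2/16)^t$ [7].

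(F3) For an $m$-element set, one can construct $e^\alpha\alpha^{O(\log\alpha)}\log m$ maps to $\{1,\dots,\alpha\}$ such that every $\alpha$-element subset is mapped bijectively by one of them. The construction takes time polynomial in $m$ and in the number of maps [20].

Let $\alpha\ge2$ be an integer, and take a system as in (F1). We may assume that every variable occurs in a constraint and that every constraint has a satisfying pair. Form the game whose left vertices are the constraints, labeled by their satisfying pairs, and whose right vertices are the variables. Its value is 1 in the satisfiable case and at most $1-\epsilon_0/2$ in the other case.

By (F2), $O(\log\alpha)$ repetitions give a game whose value is 1 or at most $1/\alpha^2$, respectively. It has $Q=q^{O(\log\alpha)}$ edges, and its label sets have size at most $m=N^{O(\log\alpha)}$.

Composing the maps of (F3) with all permutations gives a family $\mathcal H$ of $\alpha^{O(\alpha)}\log m$ maps on the right labels. For every sequence of $\alpha$ distinct labels, some $\chi\in\mathcal H$ sends the $j$th label to $j$ for every $j$.

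Our graph is a path in which each edge is replaced by a bundle of parallel edges. There is one bundle for each left vertex, containing one edge for each of its labels. Spanning trees therefore correspond to labelings of the left vertices.

For a right vertex $v$ of degree $d$, choose a prime $\pi\in[d,2d]$. List the game edges at $v$ as $f_x$, $x\in\mathbb Z_\pi$, so that each occurs once or twice. Create a resource with budget 1 for every $v$, every $x,y\in\mathbb Z_\pi$ and every $\chi\in\mathcal H$. Its load is the number of indices $j\in\{1,\dots,\alpha\}$ for which the label projected along $f_{x+jy}$ is sent to $j$ by $\chi$. Each of these conditions depends on a single bundle, so the load is a sum of nonnegative edge weights.

If the game has value 1, then some labeling projects a single label to each $v$. Exactly one index $j$ contributes to each resource, so the instance is feasible.

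Suppose that the value is at most $1/\alpha^2$, and fix any left labeling. At some right vertex $v$, every label is projected by at most $d/\alpha^2$ edges. In particular, $\pi\ge d\ge\alpha^2$. For uniform $x$ and $y$, the indices $x+jy$, $1\le j\le\alpha$, are uniform and pairwise independent. Any two of them receive the same label with probability at most $2/\alpha^2$. Since $\binom\alpha2\cdot2/\alpha^2<1$, some pair $x,y$ gives $\alpha$ distinct labels. A suitable $\chi$ then gives a resource of load $\alpha$.

Consequently, any algorithm with violation below $\alpha$ distinguishes the two cases. The number of resources is at most
$$4Q^3|\mathcal H|\le g_0\log m,\qquad\text{where } g_0=q^{O(\log\alpha)}\alpha^{O(\alpha)}.$$
We extend the path by edges of zero weight so that $n\ge m$.

For a), fix $\alpha$ above the claimed violation, and extend the path further until $\varphi(n)\ge g_0$. The resulting test takes time $f(q)N^{O(1)}$ for a computable $f$, contradicting (F1).

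For b), put $\alpha=q$. Then $g_0\le g:=q^{Cq}$ for an absolute constant $C\ge1$, and $\log g/\log\log g\le Cq$. If $\delta<1/C$, the claimed violation is below $\alpha$ for all large $q$. The test takes time $f(q)N^{O(\log q)}$, and bounded $q$ is handled by enumeration. This again contradicts (F1). $\square$

For general matroids, schemes cease to exist earlier. The proof hides a basis in a paving matroid, a device used for a single budget by Doron-Arad et al. [8].

**Theorem 4** *A deterministic algorithm with violation below 2 for matroids given by an independence oracle needs $2^{\Omega(k\log k)}$ queries, for every even $k\ge4$ and $n\ge\binom k2$. This is superpolynomial in $n$ when $k=\Theta(\log n)$.*

*Proof* Let $U$ be the edge set of the complete graph on $k$ vertices. Let $w(e)$ be the incidence vector of $e$, let all budgets be 1, and let all costs be 0. Fix a perfect matching $P$. Declare every $(k/2)$-element subset of $U$ a basis, except for the perfect matchings other than $P$. Two perfect matchings share at most $k/2-2$ edges, so this defines a sparse paving matroid. Add loops to reach $n$ elements.

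The only basis with violation below 2 is $P$. A query distinguishes $P$ from the other candidates only if it asks about $P$ itself. Hence all but one of the $(k-1)!!$ perfect matchings must be queried in the worst case. $\square$

## 3 Proof of Theorem 2

Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. Let $\rho$ be the rank of $M$, and identify the elements with their columns in $\mathbb F^\rho$. Fix an optimal basis $B^*$.

We first turn the cost into a weight. For $0<\eta\le1$, one of the numbers $C=j\eta\,c(e)$, with $e\in U$ and $j\le\lceil n/\eta\rceil$ a positive integer, satisfies $c(B^*)\le C\le(1+\eta)c(B^*)$. We try all of them. For each, we add $c/C$ as the first weight function and divide the other weights by their budgets. If $C=0$, we delete the elements of positive cost and put $w_1=0$. We also delete every element that has a weight above 1.

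From now on $k$ includes the new coordinate, and we consider the correct guess, for which
$$w(B^*)\le1. \tag{2}$$
At the end, the algorithm returns the cheapest basis found, over all guesses, that has the promised violation. In this section we take $\eta=\varepsilon$ and assume that $T=1/\varepsilon$ is an integer.

Our main subroutine concerns *items*. Each item has a weight in $\mathbb Q^k_{\ge0}$ and a nonempty list of vectors in $\mathbb F^\Delta$. A set $X$ of items *fits* a subspace $Z$ if all the vectors listed by its items together form a basis of $\mathbb F^\Delta/Z$. Such a set has at most $\Delta$ items.

**Theorem 5** *Given items and an integer $K\ge1$, one can compute in time $2^{O(\Delta+\sqrt{Kk})}\,\mathrm{poly}$ a family $\mathcal S$ of item sets with the following property. Whenever a set $X$ fits a subspace $Z$ and $\|w(X)\|_1\le K$, some $Y\in\mathcal S$ fits $Z$ and satisfies $\|w(Y)-w(X)\|_\infty\le1$.*

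We prove this in Section 3.1. It cannot be applied directly to $M$, because $\rho$ may be as large as $n$.

Call an element *light* if $\|w(e)\|_1\le\varepsilon$, and *heavy* otherwise. Light elements can be rounded by the standard iterated relaxation argument [4, 17], which we include for completeness.

**Proposition 1** *Given a point $x$ in the base polytope of a matroid with only light elements, one can find in polynomial time a basis $B$ with $w(B)\le w(x)+2\varepsilon$.*

*Proof* Maintain a point $y$ of the polytope and a set $J$ of coordinates, initially $y=x$ and $J=\{1,\dots,k\}$. Intersect the polytope with the equations $w_i(y)=w_i(x)$, $i\in J$, and fix the entries of $y$ that are already integral. Move $y$ to a vertex of this intersection.

Let $F$ be the set of fractional entries, and stop if it is empty. By uncrossing, the tight rank constraints are spanned by a chain. This chain cuts the ground set into blocks on which $y$ has integral sums, so each block that meets $F$ contains at least two elements of $F$. Hence the directions supported on $F$ that preserve all tight matroid constraints form a space of dimension at least $|F|/2$.

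Since $y$ is a vertex, $|J|\ge|F|/2$. Thus some $i\in J$ has $w_i(F)\le\varepsilon|F|/|J|\le2\varepsilon$. Remove $i$ from $J$ and repeat. Later steps change only entries in $F$, so they increase $w_i(y)$ by at most $2\varepsilon$. $\square$

Let $H^*$ and $L^*$ be the heavy and light parts of $B^*$. By (2), $|H^*|\le kT$.

We build a list $\mathcal L$ of light independent sets. For each $u\in\{0,\varepsilon,\dots,1\}^k$ and each integer $s\ge0$ with $\rho-kT^2\le s\le\rho$, solve a linear program to look for a convex combination $x$ of light independent sets of size $s$ with $w(x)\le u$. If one exists, round it by Proposition 1 in the truncated matroid and add the result to $\mathcal L$. The list has the following property:

($*$) For every $S\subseteq L^*$ with $|S|\ge\rho-kT^2$, some $L\in\mathcal L$ has $|L|=|S|$ and $w(L)\le w(S)+3\varepsilon$.

Such a set $L$ can be completed to a basis by few elements of $B^*$. Those elements, however, may consume an entire budget a second time. We avoid this by using $T$ sets, each of which leaves room for the completion of the preceding one.

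**Proposition 2** *There are $L_1,\dots,L_T\in\mathcal L$ and sets $C_t\subseteq B^*\setminus L_t$ such that every $L_t\cup C_t$ is a basis and*
$$\frac1T\sum_{t=1}^T\bigl(w(L_t)+w(C_t\cap L^*)\bigr)\le w(L^*)+4\varepsilon .$$

*Proof* Put $F_0=\emptyset$. Given $F_{t-1}\subseteq L^*$ with $|F_{t-1}|\le(t-1)|H^*|$, the set $L^*\setminus F_{t-1}$ has at least $\rho-t|H^*|\ge\rho-kT^2$ elements. Apply ($*$) to it to obtain $L_t$. Extend $L_t$ to a basis by a set $C_t\subseteq B^*\setminus L_t$, and put $F_t=C_t\cap L^*$. Then
$$|F_t|\le|C_t|=|H^*|+|F_{t-1}|\le t|H^*|,$$
so the construction continues. Moreover,
$$w(L_t)+w(F_t)\le w(L^*)+3\varepsilon+w(F_t)-w(F_{t-1}).$$
Average over $t$. The differences telescope to $w(F_T)/T\le\varepsilon$. $\square$

We now finish the proof of Theorem 2. The algorithm tries all $T$-tuples from $\mathcal L$. There are at most $\bigl((T+1)^k(kT^2+1)\bigr)^T=2^{O(kT^2)}$ of them. Consider the tuple of Proposition 2 and the space
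$$\bigoplus_{t=1}^T\mathbb F^\rho/\operatorname{span}L_t ,$$
whose dimension is $\Delta\le kT^3$.

Create an item $(e,J)$ for every $e\in U$ and every nonempty $J\subseteq\{1,\dots,T\}$. Its vectors are the images of $e$ in the summands indexed by $J$. Its weight $\hat w(e,J)$ is $w(e)$ if $e$ is heavy, and $|J|w(e)/T$ if $e$ is light.

Let $X$ consist of the items $(e,\{t:e\in C_t\})$ for $e\in\bigcup_tC_t$. Then $X$ fits $\{0\}$, and
$$\hat w(X)\le w(H^*)+\frac1T\sum_tw(C_t\cap L^*)\le1 .$$
Apply Theorem 5 with weights $T\hat w$ and $K=kT$, and try every member of the resulting family. One member $Y$ fits $\{0\}$ and has $\hat w(Y)\le\hat w(X)+\varepsilon$.

Let $H$ be the set of heavy elements occurring in $Y$. Let $F'_t$ be the set of light elements $e$ such that $(e,J)\in Y$ for some $J$ containing $t$. Each set $H\cup F'_t\cup L_t$ spans $M$, and Proposition 2 gives
$$w(H)+\frac1T\sum_tw(F'_t\cup L_t)\le\hat w(Y)+\frac1T\sum_tw(L_t)\le1+5\varepsilon .$$

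Choose a basis of $M/H$ inside each $F'_t\cup L_t$. The average of these bases lies in the base polytope of $M/H$ restricted to the light elements. Round it by Proposition 1, and add a maximal independent subset of $H$. The result is a basis $B$ of $M$ with $w(B)\le1+7\varepsilon$.

In particular, $c(B)\le(1+7\varepsilon)(1+\varepsilon)c(B^*)$. There are fewer than $2^Tn$ items, so the total time is $2^{O(kT^3)}\,\mathrm{poly}$. Dividing $\varepsilon$ by a constant proves Theorem 2. $\square$

### 3.1 Dynamic programming algorithm

It remains to prove Theorem 5. The case $\Delta=0$ is trivial. Otherwise, double $K$ and all weights, and round the weights down to multiples of $1/\Delta$. For a set of at most $\Delta$ items, the rounding loses between 0 and 1 in each coordinate. An error of at most 1 in the new weights therefore gives an error of at most 1 in the original weights. We work with the new weights and the new $K$.

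We use three elementary facts.

*Replacement.* Suppose that the disjoint union $X_1\cup X_2$ fits $Z$. Then $X_1$ fits $Z+\operatorname{span}X_2$. If $Y_1$ also fits this subspace, then $Y_1$ is disjoint from $X_2$ and $Y_1\cup X_2$ fits $Z$.

*Thinning* [19, 10]. Every family of item sets has a subfamily of at most $2^\Delta$ sets that fits the same subspaces. Indeed, assign to a set the exterior product of its vectors, an element of the $2^\Delta$-dimensional exterior algebra. The set fits $Z$ exactly when the product of this element with a basis of $Z$ has a nonzero top-degree coefficient. That coefficient is a linear functional, so it suffices to keep a subfamily whose exterior products have the same span. Gaussian elimination finds one in time polynomial in $2^\Delta$ and the encoding length of the family.

*Splitting.* If the elements of a set have nonnegative masses with sum at most $m>0$, and $r$ is a positive integer, then the set splits into at most $2r$ parts, each a singleton or of mass at most $m/r$. To see this, start from singletons and merge two parts whenever both have mass at most $m/(2r)$. At the end, at most one part is this small, and fewer than $2r$ are larger.

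The algorithm repeatedly takes unions of stored sets and thins them within classes. The classes are defined by *contexts*. Write $\circ$ for the coordinatewise product, and put
$$r=2^{22},\qquad K_d=K/2^d,\qquad D=\lceil\log K\rceil .$$
A context is a pair $(p,A)$, where $p$ is a vector of positive integer *precisions* and $A$ is a set of integer vectors containing $p$. The only context of level 0 has $p=(1,\dots,1)$ and $A=\{p\}$.

A context $(p,A)$ of level $d<D$ has a *child* $(p',A')$ of level $d+1$ for every choice of
$$I\subseteq\{1,\dots,k\}\text{ with }|I|\le16K_d,\qquad z\in\mathbb Z^k\text{ with }\|z\|_1\le\sqrt r\,K_d .$$
This child is given by
$$p'_i=\begin{cases}8r\,p_i,&i\in I,\\ (r/4)\,p_i,&i\notin I,\end{cases}\qquad A'=A\cup\{p',\,z\circ p\}.$$

In a context of level $d$, a set $X$ has a *signature* if $p\cdot w(X)\le K_d$. The signature consists of the exact values $a\cdot w(X)$ for $a\in A$, together with the integer vector $\lfloor4r\,p\circ w(X)\rfloor$.

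---
**Algorithm 1** Computing the family of Theorem 5

1. Let $\mathcal S_0$ consist of the empty set and all singletons.
2. For $h=1,\dots,\Delta+2rD$:
   - form all unions of two disjoint members of $\mathcal S_{h-1}$ whose vectors together are linearly independent;
   - for every context and signature, thin the family of unions having that signature;
   - let $\mathcal S_h$ consist of $\mathcal S_{h-1}$ and all the sets kept.
3. Return the last family.
---

**Proposition 3** *Algorithm 1 runs in time $2^{O(\Delta+\sqrt{Kk})}\,\mathrm{poly}$.*

*Proof* For an integer $m\ge0$, the number of vectors in $\mathbb Z^k$ with $\ell_1$-norm at most $m$ is
$$\sum_j2^j\binom kj\binom mj\le\sum_j\frac{(2km)^j}{(j!)^2}\le e^{2\sqrt{2km}} .$$
Thus a context of level $d$ has $2^{O(\sqrt{K_dk})}$ children. These exponents form a geometric series, so there are $2^{O(\sqrt{Kk})}$ contexts. The same bound holds for the number of possible integer vectors in a signature.

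Each set $A$ has at most $2D+1$ members, whose entries have absolute value at most $(2K)^{O(1)}$. A set with a signature has $\|w(X)\|_1\le K$, and $a\cdot w(X)$ is a multiple of $1/\Delta$. The exact values therefore have at most $(2K\Delta)^{O(\log 2K)}\le2^{O(\Delta+\sqrt K)}$ combinations.

Each iteration adds at most $2^\Delta$ sets per context and signature, which proves the bound. $\square$

**Proposition 4** *Let $(p,A)$ be a context of level $d$. Suppose that $X$ fits $Z$, satisfies $p\cdot w(X)\le K_d$, and is a disjoint union of $q$ members of $\mathcal S_h$. If the algorithm reaches iteration $h+q$, then some $Y\in\mathcal S_{h+q}$ fits $Z$ and satisfies*
$$a\cdot w(Y)=a\cdot w(X)\ \ (a\in A),\qquad\|p\circ(w(Y)-w(X))\|_\infty\le q/(4r).$$

*Proof* Start with the empty set and add the $q$ members one at a time. After each addition, the current set fits the sum of $Z$ and the span of the members not yet added. Replace it by a stored set with the same signature that fits this subspace. Such a set exists by thinning.

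A replacement preserves all values $a\cdot w$. Since $p\in A$, every union formed in this way has a signature. Each replacement changes each coordinate of $p\circ w$ by at most $1/(4r)$. $\square$

The case $d=0$ of the next proposition, together with Proposition 3, proves Theorem 5.

**Proposition 5** *Let $(p,A)$ be a context of level $d$, and put $h_d=\Delta+2r(D-d)$. If $X$ fits $Z$ and $p\cdot w(X)\le K_d$, then some $Y\in\mathcal S_{h_d}$ fits $Z$ and satisfies*
$$a\cdot w(Y)=a\cdot w(X)\ \ (a\in A),\qquad\|p\circ(w(Y)-w(X))\|_\infty\le1 .$$

*Proof* We use downward induction on $d$. For $d=D$, apply Proposition 4 to the at most $\Delta$ singletons of $X$. Both $p\circ w(X)$ and $p\circ w(Y)$ are nonnegative and have sum at most $K_D\le1$. Their coordinates therefore differ by at most 1.

Let $d<D$. Split $X$ into parts $X_1,\dots,X_q$, $q\le2r$, each of which is a singleton or satisfies $p\cdot w(X_j)\le K_d/r$. We replace the parts in order by sets $Y_j\in\mathcal S_{h_{d+1}}$. Each replacement will preserve the values $a\cdot w$ for $a\in A$, and the whole set will continue to fit $Z$. Define the errors and their partial sums by
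$$y_j=p\circ\bigl(w(Y_j)-w(X_j)\bigr),\qquad s_j=y_1+\dots+y_j,\qquad s_0=0 .$$
Since $p\in A$, we have $\|y_j\|_1\le2\,p\cdot w(X_j)$. Hence at every stage
$$\sum_{l\le j}\|y_l\|_1\le2K_d. \tag{3}$$

Put $\beta=\sqrt r/8$ and $\mu=p\circ w(X)/K_d$. We maintain the invariant
$$\Phi_j:=\sum_i\mu_i\cosh(\beta s_{j,i})\le4 .$$
Initially $\Phi_0\le1$.

*Choice of the replacement.* If $X_j$ is a singleton, take $Y_j=X_j$. Otherwise put
$$I=\{i:|s_{j-1,i}|>1/8\},\qquad\gamma_i=\mu_i\sinh(\beta s_{j-1,i}),$$
and obtain $z$ by rounding the coordinates of $2\beta K_d\gamma$ towards zero. By (3), $|I|\le16K_d$. Also $\|z\|_1\le2\beta K_d\Phi_{j-1}\le\sqrt r\,K_d$. So $I$ and $z$ define a child $(p',A')$.

Since $\beta/8=32$, the invariant gives
$$\sum_{i\in I}\mu_i\le\frac4{\cosh32}\le8e^{-32}\le\frac1{32r}.$$
Consequently,
$$p'\cdot w(X_j)\le\frac r4\cdot\frac{K_d}r+8rK_d\sum_{i\in I}\mu_i\le\frac{K_d}2=K_{d+1}.$$
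Apply the induction hypothesis to $X_j$ in this child, using the subspace spanned by $Z$ and all the other current parts. We obtain $Y_j$, which preserves the values for $A$ and satisfies
$$z\cdot y_j=0,\qquad|y_{j,i}|\le\frac4r\ \text{ for all }i,\qquad|y_{j,i}|\le\frac1{8r}\ \text{ for }i\in I. \tag{4}$$

*The invariant.* The inequality $e^v\le1+v+v^2$ for $|v|\le1$ implies
$$\cosh(u+v)\le(1+v^2)\cosh u+v\sinh u .$$
By (4), $(\beta y_{j,i})^2\le1/(4r)$, and
$$2\beta K_d\,\gamma\cdot y_j=(2\beta K_d\gamma-z)\cdot y_j\le\|y_j\|_1 .$$
It follows that
$$\Phi_j\le\Bigl(1+\frac1{4r}\Bigr)\Phi_{j-1}+\frac{\|y_j\|_1}{2K_d}.$$
This also holds for singleton steps. With (3) and $j\le2r$, we get $\Phi_j\le2e^{1/2}<4$.

*The total error.* Fix $i$, and consider the last index $j$ with $|s_{j,i}|\le1/8$. The next step, if there is one, changes this coordinate by at most $4/r$. Each later step changes it by at most $1/(8r)$, by (4). Thus
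$$|s_{q,i}|\le\frac18+\frac4r+\frac{2r}{8r}\le\frac12 .$$
Finally, apply Proposition 4 to $Y_1\cup\dots\cup Y_q$. This gives a member of $\mathcal S_{h_d}$ and adds an error of at most $q/(4r)\le1/2$. $\square$

## 4 Proof of Theorem 3

Put $G=4g^2$. Normalize the instance as in Section 3 with $\eta=1/G$. Then (2) holds, every element has all weights at most 1, and $w_1$ is the scaled cost. Put $h=\lfloor k/G^4\rfloor$. We first find all but a few elements of the solution.

**Proposition 6** *In time $G^{O(1)}\,\mathrm{poly}$ one can find an independent set $L$ with $w(L)\le O(\log G)$ and $\rho-|L|\le(G+1)h$. Moreover, every $X\subseteq B^*\setminus L$ that completes $L$ to a basis satisfies $w_1(L)+w_1(X)\le1+2/G$.*

*Proof* We use deterministic pipage rounding in the following form [5, 13]. Let $f$ be a supermodular function whose multilinear extension $F$ can be evaluated in polynomial time. Given a point $x$ of a matroid base polytope, one can find in polynomial time a basis $B$ with $f(B)\le F(x)$.

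Let $\sigma(j)$ be the sum of the $j$ largest $w_1$-values in $B^*$, or of all of them if $j>\rho$. Truncate $M$ to rank $\max\{\rho-Gh,0\}$. Find a point $x$ of its base polytope minimizing $w_1(x)$ subject to $w(x)\le1$. Deleting the most expensive elements from $B^*$ shows that $w_1(x)\le1-\sigma(Gh)$.

Put $\tau=\lceil\log(4G^5)\rceil$. For $1\le i\le k$ and $j\ge0$, let
$$U_{ij}=\{e:2^{-j-1}<w_i(e)\le2^{-j}\},\qquad m_{ij}=\lceil2x(U_{ij})\rceil+j+\tau .$$
Define the supermodular function
$$\Psi(B)=\sum_{U_{ij}\ne\emptyset}2^{|B\cap U_{ij}|-m_{ij}} .$$
Its multilinear extension at $x$ is
$$\sum_{U_{ij}\neq\emptyset}2^{-m_{ij}}\prod_{e\in U_{ij}}(1+x_e)\le k\sum_{j\ge0}2^{-j-\tau}\le\frac k{2G^5}.$$
Apply pipage rounding to $f=w_1+(2G^4/k)\Psi$. The resulting set $B$ has $f(B)\le w_1(x)+1/G\le2$. Hence
$$w_1(B)\le1-\sigma(Gh)+1/G,\qquad\Psi(B)\le k/G^4 .$$

For each pair $i,j$, delete elements of $B\cap U_{ij}$ until at most $m_{ij}$ remain. Since $t\le2^t$, at most $\lfloor\Psi(B)\rfloor\le h$ elements are deleted altogether. The remaining set $L$ has the required size, and
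$$w_i(L)\le\sum_{j\ge0}2^{-j}m_{ij}\le4w_i(x)+2\tau+4\le2\tau+8 .$$
A completion $X\subseteq B^*\setminus L$ has at most $(G+1)h$ elements. Therefore $w_1(X)\le\sigma((G+1)h)\le\sigma(Gh)+1/G$, which proves the last claim. $\square$

If $h=0$, then $L$ is already a basis with the required guarantees. Assume from now on that $k\ge G^4$.

Treat the elements of $U\setminus L$ as items, each with its image in $\mathbb F^\rho/\operatorname{span}L$ as its only vector. This space has dimension $\Delta\le2k/G^3$. Fix a completion $X\subseteq B^*\setminus L$. Split it into $X_1,\dots,X_{2G}$, allowing empty parts, so that each part is a singleton or has $\|w(X_j)\|_1\le k/G$.

The algorithm explores a search tree of depth $2G$. A node is a sequence of item sets $Y_1,\dots,Y_j$, and it has *prices*
$$\lambda^{(j)}_i=\prod_{l\le j}\bigl(1+w_i(Y_l)/4\bigr).$$
Nodes with $\|\lambda^{(j)}\|_1>3k$ are discarded. At any other node of depth below $2G$, write $\lambda$ for its prices and put
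$$I=\{1\}\cup\{i:\lambda_i>G^4\}.$$
Then $|I|\le4k/G^4$. Define $k+1$ new weights by
$$w'_0=\frac Gk\,\lambda\cdot w,\qquad w'_i=G^2w_i\ \ (i\in I),\qquad w'_i=w_i\ \ (i\notin I).$$
The children of the node are computed in three steps.

1. Apply Theorem 5 to $w'$ with $K=\lceil3k/G\rceil$, and include all singletons in the resulting family.
2. Keep only the sets $Y$ with $\|w(Y)\|_\infty\le2$. Classify them by the values $\lfloor w'_i(Y)\rfloor$ for $i\in I\cup\{0\}$.
3. Thin each class. Each remaining set extends the node to a child.

A node has at most $2^\Delta(2G^2+1)^{|I|+1}$ children, so the tree has $2^{O(k/G^2)}$ nodes. Each node takes time $2^{O(k/\sqrt G)}\,\mathrm{poly}$. Including the guesses of the cost, the total time is $2^{O(k/g)}g^{O(1)}\,\mathrm{poly}$.

**Proposition 7** *The tree has a node $Y_1,\dots,Y_{2G}$ whose sets together form a basis of $M/L$ and which satisfies, for every $j$,*
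$$\lambda^{(j-1)}\cdot w(Y_j)\le\lambda^{(j-1)}\cdot w(X_j)+\frac{2k}G,\qquad w_i(Y_j)\le w_i(X_j)+\frac2{G^2}\ \ (i\in I). \tag{5}$$
*Here $I$ is the set belonging to the node $Y_1,\dots,Y_{j-1}$.*

*Proof* Suppose that a node $Y_1,\dots,Y_{j-1}$ has been found that satisfies (5), is not discarded, and forms a basis of $M/L$ together with $X_j,\dots,X_{2G}$. Let $Z$ be the span of all these sets except $X_j$. Then $X_j$ fits $Z$.

If $X_j$ is not a singleton, then
$$\|w'(X_j)\|_1\le k/G+G^2|I|+3G\le3k/G .$$
In either case, step 1 produces a set that fits $Z$ and differs from $X_j$ by at most 1 in every coordinate of $w'$. This set passes step 2. After thinning, some set $Y_j$ of the same class fits $Z$. It satisfies $w'_i(Y_j)\le w'_i(X_j)+2$ for $i\in I\cup\{0\}$, which is (5).

It remains to check that the new node is not discarded. Prices never decrease, and $w(X)\le1$. Therefore
$$\|\lambda^{(j)}\|_1=k+\frac14\sum_{l\le j}\lambda^{(l-1)}\cdot w(Y_l)\le k+\frac14\bigl(\|\lambda^{(j)}\|_1+4k\bigr).$$
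This gives $\|\lambda^{(j)}\|_1\le8k/3<3k$. $\square$

Let $Y$ be the union of the sets in Proposition 7, and fix a coordinate $i$. We have $1+t/4\ge e^{t/5}$ for $0\le t\le2$. So, as long as the price of $i$ is at most $G^4$, its accumulated load is at most $20\ln G$. The step that takes the price above $G^4$ adds at most 2. After that step $i$ stays in $I$, and by (5) all remaining steps together add at most $1+4/G$. Thus $w(Y)\le20\ln G+4$, and the basis $L\cup Y$ has violation $O(\log g)$.

The first coordinate belongs to $I$ throughout. By (5) and Proposition 6, $w_1(L\cup Y)\le1+6/G$. Hence
$$c(L\cup Y)\le(1+6/G)(1+1/G)\,c(B^*)\le(1+1/g)\,c(B^*).$$
This proves Theorem 3. $\square$

## 5 Final remarks

Under ETH, Theorems 1 and 2 determine how many budgets a multi-criteria PTAS can handle for spanning trees and represented matroids. Above that threshold, a gap remains between $\log g/\log\log g$ and $\log g$. The constants in Section 3.1 are very large, and we have not tried to optimize them.

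Our scheme approximates the cost, and its running time is exponential in $1/\varepsilon$. It therefore does not answer the question of Horváth and Kis [15] about a fully polynomial $(1;1+\varepsilon,\dots,1+\varepsilon)$-scheme for constant $k$. We also leave open whether bipartite perfect matchings admit a multi-criteria PTAS for $k=O(\log n)$. Proposition 2 completes an almost maximal solution by a few elements of the optimum, whereas a matching may need long augmenting paths.
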